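# Flatness and finite-time tracking for the one-dimensional Vertical Gradient Freeze model with nonsmooth material laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional model of the Vertical Gradient Freeze process is studied for an arbitrary known enthalpy law with heat capacity bounded below. No smoothness is assumed, and infinitely many phase transitions are allowed. For solutions whose temperature gradient lies between positive constants, the model is shown to be flat. Near the phase boundary, the attainable pairs of interface position and heat flux are exactly those of Gevrey order two that satisfy two sign conditions. Sufficiently slow pairs are attained in the whole crucible. An output feedback is then constructed which sets the two boundary temperatures and measures one boundary heat flux. In finite time it brings every initial state within a given temperature bound exactly onto any reference solution that starts from a two-phase steady state. Measurement noise causes an error of Hölder type. With exact measurements no remelting occurs, provided that the initial profile is increasing and concave and the reference advances from a suitable position.

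## 1 Introduction

In the Vertical Gradient Freeze (VGF) process, a melt is solidified from the bottom of a crucible upwards. The quality of the crystal depends on the growth rate and on the temperature gradient at the phase boundary. Both have to follow prescribed curves, although heaters and sensors only reach the walls. In addition, material that has solidified should not be melted again.

Ecklebe et al. [1] describe the process by a heat equation with temperature-dependent parameters. They then take these parameters to be constant in each phase, plan trajectories by power series, and design feedback laws and an observer. Two issues remain. Firstly, the planning does not apply to the nonlinear model from which they start. Secondly, stability of their collocated feedback is proved for a constant reference temperature. For growth references and for output feedback, the evidence consists of a conditional estimate and simulations.

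Concerning the first issue, flatness-based planning for Stefan problems goes back to [2, 3]. For constant parameters, [4] obtains exact transitions between steady states and approximate controllability in large time. Flatness methods for nonlinear parabolic equations rely on analytic or Gevrey nonlinearities [5–8]. Measurable coefficients are admitted in [9], but there the equation is linear and the coefficients depend on position.

Concerning the second issue, the feedback laws of [12–14] give asymptotic convergence. The most recent one [14] treats a one-phase problem with second-order interface dynamics. Exact controllability is known locally, for constant parameters and known initial state: to zero temperature with two phases [10], and to trajectories with one phase [11]. To the author's knowledge, exact tracking by output feedback from large initial errors has not been established even for the constant-parameter model of [1].

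### 1.1 Objective and structure of the paper

The objective is to treat both issues without any smoothness of the material law. The key observation is that the law becomes a fixed measure when temperature is used as the spatial coordinate. The only remaining nonlinearity is $q\mapsto1/q$, and the estimates can be made uniform in the measure.

Section 2 introduces the model. Section 3 proves flatness for solutions with a positive temperature gradient (Theorem 1). Section 4 shows that constant boundary temperatures bring every bounded initial state into this regime. Section 5 reconstructs the flat output from one heat flux sensor. Section 6 gives exact tracking of references that start at rest, together with conditions that exclude remelting (Theorem 5 and Corollary 6). The longer proofs are collected in the appendices.

Several tools have precedents:

- The change of coordinates is the hodograph transform, used in the isotherm migration method [15] and for the regularity of classical Stefan fronts [16].
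- Letting a solution become smooth and then cutting off its Cauchy data follows [6, 9].
- The norm in Section 3 adapts a device from proofs of the Cauchy–Kovalevskaya theorem [17].
- Appendix C uses intersection comparison for gradient bounds, as in [18], and Angenent's parameter trick [19].

## 2 Modelling of the VGF process

The crucible is the interval $0<z<\ell$. The conductivity $k(T)$ is measurable and lies between positive constants. With the melting temperature $T_{\rm m}$, the Kirchhoff temperature is $U=\int_{T_{\rm m}}^Tk$. It is simply called the temperature below. The balance for the enthalpy density $h$ reads

$$\partial_th=\partial_z^2U,\qquad h\in[E(U),E(U+)].\tag{1}$$

**Standing assumption.** The material law $E:\mathbb R\to\mathbb R$ is such that $E(\theta)-c\theta$ is nondecreasing for some $c>0$.

The law is normalised to be left-continuous with $E(0)=0$. Its jumps are latent heats, and $\Lambda=E(0+)$ is the heat of fusion per volume. The two-phase model of [1] is the case $E(\theta)=\theta/\alpha_{\rm s}$ for $\theta\le0$ and $E(\theta)=\Lambda+\theta/\alpha_{\rm l}$ for $\theta>0$. In general $U=\beta(h)$, where $\beta$ is nondecreasing with Lipschitz constant $1/c$.

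The inputs and the measured output are

$$u_{\rm s}(t)=U(0,t),\qquad u_{\rm l}(t)=U(\ell,t),\qquad \eta(t)=\partial_zU(0+,t).$$

In [1] the heat fluxes are inputs and the temperatures are measured. This difference does not affect the feedforward design. For the feedback design it is a genuine assumption.

Let the inputs $u=(u_{\rm s},u_{\rm l})$ be piecewise Lipschitz, and let $U_b$ be their affine interpolant in $z$. A *weak solution* is a bounded distributional solution of (1) with $U-U_b\in L^2_{\rm loc}([0,\infty);H_0^1)$ and $h(0)=h_0$ in $H^{-1}$.

Consider two weak solutions whose laws satisfy $\|\beta-\tilde\beta\|_\infty\le1$. Then

$$\tfrac12\tfrac{d}{dt}\|h-\tilde h\|_{H^{-1}}^2=-\int_0^\ell(h-\tilde h)(U-\tilde U-U_b+\tilde U_b)\,dz.$$

Since $(h-\tilde h)(\beta(h)-\beta(\tilde h))\ge c|\beta(h)-\beta(\tilde h)|^2$, this gives

$$\begin{aligned}&\|(h-\tilde h)(t)\|_{H^{-1}}^2+c\int_0^t\|U-\tilde U\|_{L^2}^2\\&\quad\le\|h_0-\tilde h_0\|_{H^{-1}}^2+C\int_0^t(1+\|h-\tilde h\|_\infty)\big(|u-\tilde u|+\|\beta-\tilde\beta\|_\infty\big).\end{aligned}\tag{2}$$

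Hence weak solutions are unique. They exist for bounded $h_0$ and obey the maximum principle. Indeed, smoothing the law and the data gives classical solutions [20]. These converge by (2), and testing with $U-U_b$ bounds them in $L^2H^1$.

**Definition.** A continuous function $U$ on a strip $z_-(t)\le z\le z_+(t)$, $t\in J$, with continuous $z_\pm$, is a *graded solution* if

- $\partial_tE(U)=\partial_z^2U$ in the sense of distributions,
- $\partial_zU$ lies between two positive constants, and
- $U(z_-(t),t)<0<U(z_+(t),t)$.

A graded solution has a single phase boundary $\gamma(t)$, given by $U(\gamma(t),t)=0$. A solution *does not remelt* if its solid region $\{U(\cdot,t)<0\}$ is nondecreasing in $t$. For graded solutions this means that $\gamma$ is nondecreasing.

## 3 Feedforward control

### 3.1 The flat output

As in [1, 3], the candidate flat output consists of $\gamma$ and the gradient on the solid side,

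$$g(t)=\partial_zU(\gamma(t)-,t).$$

For a function of $t$, or of $(\theta,t)$, set

$$\|f\|_R=\sum_{n\ge0}\frac{R^n}{n!^2}\sup|\partial_t^nf|,\qquad[f]_R=\|f\|_R-\sup|f|.$$

Leibniz' rule gives $\|f_1f_2\|_R\le\|f_1\|_R\|f_2\|_R$. Moreover, $\|\partial_tf\|_R\le2R^{-1}\|f\|_{2R}$. The Gevrey class $G^2(J)$ on a compact interval consists of all $f$ with $\|f\|_R<\infty$ for some $R>0$.

**Theorem 1.** *Let $E$ satisfy the standing assumption.*

*(a) For every graded solution, $g$ exists in the interior of $J$. On compact subintervals of the interior, $\gamma$ and $g$ belong to $G^2$, and*

$$g>0,\qquad g-\Lambda\dot\gamma>0.\tag{3}$$

*Two graded solutions with the same pair $(\gamma,g)$ on $J$ agree wherever both are defined.*

*(b) Let $J$ be compact. Every pair $\gamma,g\in G^2(J)$ satisfying (3) belongs to a graded solution on a strip around $z=\gamma(t)$.*

*(c) Let $\gamma,g\in G^2([0,1])$ with $0<\gamma<\ell$ and $g>0$. For all sufficiently large transition times $\vartheta$, the pair $(\gamma,g)(t/\vartheta)$ belongs to a graded solution in the whole crucible, with Lipschitz inputs. The threshold for $\vartheta$ depends on the material only through a bound for $|E(\theta)|$ on $|\theta|\le4\ell\max g$.*

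Part (a) requires no regularity of the inputs beyond the continuity in the definition. If $\Lambda>0$, then (3) shows that some restriction on the growth rate is necessary in (c).

### 3.2 Isotherm coordinates

Let $Z(\theta,t)$ be the height of the isotherm $U=\theta$, and let $q(\theta,t)$ be the value of $\partial_zU$ there. Equation (1) turns into

$$Z(\theta,t)=\gamma(t)+\int_0^\theta\frac{ds}{q(s,t)},\qquad q(\theta,t)=g(t)-\int_0^\theta\partial_tZ(s,t)\,dE(s).\tag{4}$$

The last integral means $\int_{[0,\theta)}$ for $\theta\ge0$ and $-\int_{[\theta,0)}$ for $\theta<0$. Each atom of $dE$ produces a Stefan condition. Appendix A.1 derives (1) from (4), and Lemma 7 gives the converse.

Eliminating $Z$ by Fubini's theorem yields

$$q=q_0-K(1/q),\qquad q_0=g-\dot\gamma E(\theta),\qquad(Kf)(\theta,t)=\int_0^\theta\big(E(\theta)-E(s)\big)\partial_tf(s,t)\,ds.\tag{5}$$

Any other isotherm $\theta_0$ can serve as the base point, after replacing $E$ by $E(\theta_0+\cdot)-E(\theta_0)$.

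For example, constant $g$ and constant $\dot\gamma\ne0$ give $q=q_0$, that is, $\partial_zU=g-\dot\gamma E(U)$. If the jumps of $E$ are dense, then $U$ is not $C^1$ on any open set. A power series in $z$ is therefore unavailable, and the following iteration takes its place.

**Proposition 2.** *Let $I\subset[-D,D]$ be a compact interval containing $0$, with $|E|\le M$ on $I$. Let $J$ be compact and let $\gamma,g$ be smooth.*

*(i) Suppose that, on $I\times J$,*

$$q_0\ge m>0,\qquad[q_0]_R\le m/2,\qquad88MD\le m^2R.\tag{6}$$

*Then the iteration $q_{N+1}=q_0-K(1/q_N)$ converges to a solution of (5), and $|q-q_N|\le2^{-N}m/4$. For two sets of data satisfying (6),*

$$\|q-\tilde q\|_{R/e^2}+\|1/q-1/\tilde q\|_{R/e^2}\le C(m)\|q_0-\tilde q_0\|_R.\tag{7}$$

*(ii) Whether or not (6) holds, (5) has at most one solution such that $\|q\|_{R'}+\|1/q\|_{R'}<\infty$ for some $R'>0$.*

*Proof.* Define a radius which decreases with both temperature and enthalpy, and the corresponding norm:

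$$\sigma(\theta)=R\exp\Big(-\frac{|\theta|}D-\frac{|E(\theta)|}M\Big),\qquad\|f\|_*=\sum_{n\ge0}a_n(f),\qquad a_n(f)=\sup_{I\times J}\frac{\sigma(\theta)^n|\partial_t^nf|}{n!^2}.$$

The functions that are Borel in $\theta$, smooth in $t$ and of finite norm form a Banach algebra. Moreover, $\|f\|_{R/e^2}\le\|f\|_*\le\|f\|_R$.

For $s$ between $0$ and $\theta$, put $x(s)=|E(\theta)-E(s)|$. Monotonicity of $E$ gives $\sigma(\theta)/\sigma(s)=e^{-|\theta-s|/D-x(s)/M}$. Hence

$$\frac{\sigma(\theta)^n|\partial_t^nKf|}{n!^2}\le a_{n+1}(f)\frac{(n+1)^2}{\sigma(\theta)}\left|\int_0^\theta x(s)e^{-(n+1)x(s)/M}e^{-(n+1)|\theta-s|/D}\,ds\right|.$$

Now $xe^{-(n+1)x/M}\le M/(e(n+1))$, the last exponential has integral at most $D/(n+1)$, and $\sigma\ge R/e^2$. Thus $K$ is bounded, although it contains a time derivative:

$$\|Kf\|_*\le\frac{eMD}R\|f\|_*.\tag{8}$$

(i) By (6), the constant in (8) is at most $m^2/32$. Leibniz' rule for $q_0\cdot(1/q_0)=1$ gives

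$$a_n(1/q_0)\le m^{-1}\sum_{j=1}^na_j(q_0)\,a_{n-j}(1/q_0),\qquad n\ge1.$$

Summation yields $\|1/q_0\|_*\le2/m$. On the ball $\|q-q_0\|_*\le m/4$, the Neumann series then gives

$$\|1/q\|_*\le4/m,\qquad\|1/q-1/\tilde q\|_*\le16m^{-2}\|q-\tilde q\|_*.$$

So the iteration maps this ball into itself and contracts by the factor $1/2$. For two sets of data, the same bounds give $\|q-\tilde q\|_*\le\|q_0-\tilde q_0\|_*+\frac12\|q-\tilde q\|_*$. This implies (7).

(ii) The difference $d=q-\tilde q$ satisfies $d=K(d/(q\tilde q))$. If $d$ vanishes between $0$ and $\theta_0$, the integral starts at $\theta_0$. On the adjacent interval of length $D'$, estimate (8) with base point $\theta_0$ gives

$$\|d\|_*\le\frac{2eMD'}{R'}\|1/(q\tilde q)\|_{R'}\|d\|_*.$$

The factor is less than one for a small $D'$ that does not depend on $\theta_0$. Finitely many steps give $d=0$. ∎

Each iterate at time $t$ involves only finitely many derivatives of $(\gamma,g)$ at that time. In particular, the solution is the steady state $U=g\,(z-\gamma)$ on intervals where the flat output is constant.

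If (6) holds with

$$I=[-D,D],\qquad D\ge2\ell\sup q_0,\qquad0<\gamma<\ell,\tag{9}$$

then $q\le\frac54\sup q_0$ gives $Z(-D,t)<0$ and $Z(D,t)>\ell$. The solution therefore covers the crucible. The inputs are the Lipschitz functions defined by

$$Z(u_{\rm s}(t),t)=0,\qquad Z(u_{\rm l}(t),t)=\ell.\tag{10}$$

*Proof of Theorem 1.* (a) By Lemma 7 in Appendix B, the functions $Z$, $q$ and $1/q$ are locally uniformly of Gevrey order two in $t$ and satisfy (4). The one-sided limits of $q$ at $\theta=0$ are $g$ and $g-\Lambda\dot\gamma$, which gives (3). Proposition 2(ii), applied on short time intervals, shows that two solutions with the same flat output have the same isotherms.

(b) By (3), $q_0$ has a positive lower bound $m$ on $[-D,D]\times J$ for small $D$. Choose $R$ so small that $[q_0]_R\le m/2$. Then decrease $D$ until (6) holds.

(c) Take $m=\frac12\min g$, $D=4\ell\max g$, a bound $M$ for $|E|$ on $[-D,D]$, and $R=88MD/m^2$. For the slowed pair,

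$$\|q_0-g(\cdot/\vartheta)\|_R\le M\vartheta^{-1}\|\dot\gamma\|_{R/\vartheta},\qquad[g(\cdot/\vartheta)]_R=[g]_{R/\vartheta}.$$

Both quantities tend to zero as $\vartheta\to\infty$. Hence (6) and (9) hold for large $\vartheta$. ∎

## 4 Collocated temperature control

A general initial state may contain many fronts and mushy regions, so that isotherm coordinates do not exist. The first control stage holds the boundary temperatures at constant values

$$u_{\rm s}=\theta_{\rm s}<0<u_{\rm l}=\theta_{\rm l}.$$

Formally, this is the collocated feedback of [1] with infinite gain. The corresponding steady state is

$$U_\infty(z)=Q(z-\gamma_\infty),\qquad Q=\frac{\theta_{\rm l}-\theta_{\rm s}}\ell,\qquad\gamma_\infty=-\frac{\theta_{\rm s}}Q.$$

Fix $B\ge\max(|\theta_{\rm s}|,\theta_{\rm l})$, and call $h_0$ *admissible* if $|\beta(h_0)|\le B$. From now on $D=8B+2$, and $M$ is a bound for $|E|$ on $[-D-1,D+1]$. Unless stated otherwise, constants in Sections 4–6 and Appendix C depend only on $\ell,\theta_{\rm s},\theta_{\rm l},B,M$.

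**Proposition 3.** *There is a constant $r>0$, and for each $\varepsilon\in(0,Q/2]$ a time $t_\varepsilon>r$, with the following property. For every admissible $h_0$ and every $t_*\ge t_\varepsilon$, the solution with these constant inputs is graded on $(t_*-r,t_*+r)$. For $\theta\in[\theta_{\rm s},\theta_{\rm l}]$, its functions $Z$ and $q$ extend holomorphically in $t$ to the disc $\Delta=\{|t-t_*|<r\}$. There they satisfy (4) and*

$$|q-Q|\le\varepsilon,\qquad Z(\theta_{\rm s},\cdot)=0,\qquad q(\theta_{\rm s},\cdot)=\eta.$$

The proof is given in Appendix C. It is essential that $r$ does not depend on $\varepsilon$. Since $\gamma=\int_{\theta_{\rm s}}^0d\theta/q$, the proposition also shows that $\gamma(t)\to\gamma_\infty$.

## 5 Observer design

Under constant inputs the bottom of the crucible is an isotherm, so $(0,\eta)$ is a second flat output. The observer converts it into $(\gamma,g)$. Set

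$$m=Q/2,\quad R=88MD/m^2,\quad R'=2e^2R,\quad t_*=t_\varepsilon,\quad t_f=t_*+r/2,\quad J=[t_*,t_f].$$

The number $\varepsilon$ is fixed in Section 6. The constants below do not depend on it.

The output is recorded on $[t_*-\tau,t_*]$, where $0<\tau\le r/2$, with a uniform error of at most $\delta\ge0$. Let $\mathcal Y$ be the set of holomorphic functions on $\Delta$ that are real on the real axis and differ from $Q$ by at most $\varepsilon$. The observer has two steps.

1. Choose any $\hat\eta\in\mathcal Y$ within $\delta$ of the record. Such a function exists, because $\eta\in\mathcal Y$.
2. Solve (4) on $[\theta_{\rm s},\theta_{\rm l}]\times J$ with base point $\theta_{\rm s}$ and data $(0,\hat\eta)$. Let $(\hat\gamma,\hat g)$ be the value of $(Z,q)$ at $\theta=0$.

Here and in Section 6, $(\gamma,g)$ denotes the flat output that results if the inputs stay constant forever.

**Lemma 4.** *For small $\varepsilon$ the observer is well defined. There is $\kappa\in(0,1]$, depending on $\tau/r$, such that on $J$*

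$$\|\hat\gamma-\gamma_\infty\|_{2R}+\|\hat g-Q\|_{2R}\le C\varepsilon,\qquad\|\hat\gamma-\gamma\|_{2R}+\|\hat g-g\|_{2R}\le C\delta^\kappa.$$

*Proof.* For $f$ holomorphic on $\Delta$, Cauchy's estimates give, on $J$,

$$\|f\|_{R'}\le e^{4R'/r}\sup_{|t-t_*|\le3r/4}|f|.\tag{11}$$

Hence $\|\hat\eta-Q\|_{R'}\le C\varepsilon$. For small $\varepsilon$, condition (6) holds for $q_0=\hat\eta$, with $2M$ and $R'$ in place of $M$ and $R$. Comparison with the constant solution by (7) gives the first estimate.

The difference $f=\hat\eta-\eta$ is bounded by $2\varepsilon$ on $\Delta$ and by $2\delta$ on the recording interval. The two-constants theorem [21, Section 4.3] states that $|f|\le(2\delta)^\omega(2\varepsilon)^{1-\omega}$, where $\omega$ is the harmonic measure of that interval in the slit disc. Let $\kappa>0$ be the minimum of $\omega$ on $|t-t_*|\le3r/4$. Together with $|f|\le2\varepsilon$, this gives $|f|\le2\delta^\kappa\varepsilon^{1-\kappa}$ there.

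By Proposition 2(ii), the data $(0,\eta)$ reproduce the true solution. Estimates (11) and (7) now give the second claim. ∎

## 6 Complete control system

Fix a nonincreasing function $\phi$ of Gevrey order less than two, with $\phi=1$ for $t\le t_*+r/8$ and $\phi=0$ for $t\ge t_*+3r/8$. Its shape depends only on $r$, and $\|\phi\|_{2R}<\infty$. On $J$, the controller plans the flat output

$$\gamma_c=\gamma_\infty+\phi\,(\hat\gamma-\gamma_\infty),\qquad g_c=Q+\phi\,(\hat g-Q).\tag{12}$$

It solves (5) for this pair on $[-D,D]\times J$ and applies the inputs (10). Outside $J$ it applies $\theta_{\rm s}$ and $\theta_{\rm l}$. This rule is causal. It uses the material law and the record of $\eta$, but not the initial state.

**Theorem 5.** *Let $E$ satisfy the standing assumption. For sufficiently small $\varepsilon$, the controller is well defined and has the following properties for every admissible $h_0$. The time $t_f$ can be chosen to depend only on $\ell,\theta_{\rm s},\theta_{\rm l},B,M$.*

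*(a) For exact measurements, the closed-loop solution is graded for $t>t_*-r$, and $U(\cdot,t)=U_\infty$ for $t\ge t_f$.*

*(b) For exact measurements, the correction remelts no more material than constant inputs would. With $x^-=\max(-x,0)$,*

$$\int_{t_*}^{t_f}(\dot\gamma_c)^-\,dt\le\int_{t_*}^\infty(\dot\gamma)^-\,dt.$$

*(c) The closed-loop solution $(h^\delta,U^\delta)$ for measurement error $\delta$ satisfies*

$$\sup_{t\ge0}\|h^\delta-h^0\|_{H^{-1}}^2+\int_0^\infty\|U^\delta-U^0\|_{L^2}^2\,dt\le C\delta^\kappa,$$

*where $C$ may also depend on $c$.*

*Proof.* By Lemma 4, $q_0=g_c-\dot\gamma_cE$ satisfies $\|q_0-Q\|_R\le C\varepsilon$ on $[-D,D]\times J$, and $|\gamma_c-\gamma_\infty|\le C\varepsilon$. Since $D\ge4\ell Q$, conditions (6) and (9) hold for small $\varepsilon$. Fix such an $\varepsilon$. The plan is then a graded solution in the whole crucible.

(a) For $\delta=0$, Lemma 4 gives $(\hat\gamma,\hat g)=(\gamma,g)$. While $\phi=1$, the plan therefore coincides with the solution under constant inputs, by Proposition 2(ii). Once $\phi=0$, it coincides with $U_\infty$. The three pieces join to a weak solution with the given initial state and the applied inputs. By (2), this is the closed-loop solution.

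(b) Differentiating (12) gives $\dot\gamma_c=\phi\dot\gamma+(-\dot\phi)(\gamma_\infty-\gamma)$. Since $\gamma(t)\to\gamma_\infty$, one has $(\gamma_\infty-\gamma(t))^-\le\int_t^\infty(\dot\gamma)^-$. Fubini's theorem yields

$$\int_{t_*}^{t_f}(\dot\gamma_c)^-\le\int_{t_*}^\infty\phi\,(\dot\gamma)^-+\int_{t_*}^\infty(1-\phi)(\dot\gamma)^-.$$

(c) By Lemma 4 and (7), the isotherms planned with and without noise differ by at most $C\delta^\kappa$. Their slopes $\partial_\theta Z$ are bounded below, so the same holds for the inputs (10). Outside $J$ the inputs agree. All inputs lie in $[-D,D]$, so both enthalpies are bounded by $M$. The claim follows from (2). ∎

By (7), the inputs differ from $\theta_{\rm s},\theta_{\rm l}$ by at most $C\varepsilon$. The correction can thus be made arbitrarily small by waiting longer.

**Corollary 6.** *Let $U_{\rm r}$ be a weak solution that starts from a steady state $g_0(z-\gamma_0)$ with $g_0>0$ and $0<\gamma_0<\ell$. There are an output feedback and a time $t_1$ such that, for exact measurements and every admissible initial state,*

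$$U(\cdot,t_1+t)=U_{\rm r}(\cdot,t),\qquad t\ge0.$$

*The closed loop never remelts if, in addition,*

1. *the initial temperature $U_0$ is concave and strictly increasing, with $U_0(0)\ge\theta_{\rm s}$ and $U_0(\ell)\ge\theta_{\rm l}$, and*
2. *the reference does not remelt, and $\gamma_0\ge\gamma_\infty$.*

*Proof.* Apply Theorem 5 until $t_f$. Then join $(\gamma_\infty,Q)$ to $(\gamma_0,g_0)$ by monotone $G^2$ functions that are constant near both ends, slowed down as in Theorem 1(c). Afterwards apply the reference inputs. Exact tracking follows from (2).

Under condition 1, the temperature is nonincreasing in time for constant inputs (Appendix C.4). So the first stage does not remelt, and the right-hand side in Theorem 5(b) vanishes. Condition 2 covers the remaining stages. ∎

Concavity in condition 1 says that no part of the charge is warming up initially. Suitable references are supplied by Theorem 1(c), using pairs that are constant near both ends. If such a reference has $\gamma_0<\gamma_\infty$, it can be shifted upwards by $\gamma_\infty-\gamma_0$, as proposed in [1], provided that its front stays below $\ell$. This changes neither (6) nor the growth rate and the gradient.

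The proof never uses $\Lambda>0$. After a shift of $h$ and $U$, and possibly a reflection in $z$, Theorem 5(a) therefore applies to $\partial_th=\partial_z^2\beta(h)$ for every nondecreasing Lipschitz surjection $\beta$ of $\mathbb R$. It steers all bounded states exactly to any nonconstant steady state in sufficiently large time.

## 7 Conclusion and outlook

For graded solutions, flatness of the one-dimensional VGF model holds without any smoothness of the material law. Up to the latent heat in (3), the locally attainable flat outputs are the same for all materials. Combined with a waiting stage and one heat flux sensor, this gives exact tracking of references that start at rest, from all admissible initial states.

The controller needs the material law and direct control of the boundary temperatures. The waiting time and the exponent $\kappa$ have not been optimised, and remelting is excluded only for exact measurements and under the stated conditions. Finite boundary gains and curved fronts are not treated here.

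## Appendix A. Transformations

### A.1 From isotherms to temperatures

Let $(Z,q)$ solve (4) on $I\times J$, with $Z$ Lipschitz and $q$ between positive constants. The inverse $U(\cdot,t)$ of $Z(\cdot,t)$ is Lipschitz in $(z,t)$, and $\partial_zU(Z,t)=q$ almost everywhere. Furthermore,

$$E(U(z,t))=E(\min I)+\int_I\mathbf 1_{\{z>Z(\theta,t)\}}\,dE(\theta).$$

For a test function $\zeta$, this formula and $\partial_\theta q=-\partial_tZ\,dE$ give

$$\iint E(U)\,\partial_t\zeta\,dz\,dt=\iint\zeta(Z,t)\,\partial_tZ\,dE\,dt=\iint q\,\partial_\theta[\zeta(Z,t)]\,d\theta\,dt=\iint\partial_zU\,\partial_z\zeta\,dz\,dt.$$

Hence $U$ solves (1).

### A.2 From temperatures to isotherms

Let $U$ be graded. Then $Z$ is continuous and bi-Lipschitz in $\theta$, and $q=1/\partial_\theta Z$ almost everywhere. By (1), there is a locally Lipschitz function $W$ with $\partial_zW=E(U)$ and $\partial_tW=\partial_zU$. Since $W$ is convex in $z$,

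$$\Psi(\theta,t):=E(\theta)Z(\theta,t)-W(Z(\theta,t),t)=\max_z\big(E(\theta)z-W(z,t)\big).$$

The product rule gives $\partial_\theta\Psi=Z\,dE$. The maximum formula shows that $\Psi$ is locally Lipschitz in $t$, and that $\partial_t\Psi=-(\partial_tW)(Z,t)$ wherever both derivatives exist. The map $(\theta,t)\mapsto(Z,t)$ and its inverse preserve null sets. Thus, with $p=1/q$,

$$\partial_\theta\Psi=Z\,dE,\qquad\partial_t\Psi=-q,\qquad\partial_\theta Z=p.\tag{13}$$

## Appendix B. Regularity of the isotherms

**Lemma 7.** *A graded solution satisfies (4) in the interior of its domain in the $(\theta,t)$-plane. On each compact rectangle in that interior, $\|Z\|_R+\|q\|_R+\|1/q\|_R<\infty$ for some $R>0$.*

The proof rests on a linear estimate. Let $S_\rho$ denote concentric squares of half-side $\rho\le1$, lying over a fixed bounded range of $\theta$.

**Lemma 8.** *Let $a$ be measurable and lie between positive constants. On $S_\rho$, let $f,\partial_tf,F\in L^2$ and $v\in L^2_tH^1_\theta$ satisfy*

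$$\partial_\theta f=v\,dE,\qquad\partial_\theta v=a\,\partial_tf-F.\tag{14}$$

*Then, for $0<\delta\le\rho/2$,*

$$\|f\|_{L^\infty(S_{\rho-\delta})}+\|\partial_tf\|_{L^2(S_{\rho-\delta})}+\|v\|_{L^2H^1(S_{\rho-\delta})}\le C\big(\delta^{-2}\|f\|_{L^2(S_\rho)}+\|F\|_{L^2(S_\rho)}\big).$$

*The constant depends only on $c$, the bounds for $a$, and the $dE$-measure of the fixed range.*

*Proof.* Take a cut-off $0\le\chi\le1$ supported in $S_\rho$, equal to one on $S_{\rho-\delta}$, with $|\nabla\chi|\le C/\delta$. Write $N=\|f\|_{L^2}$, $\Phi=\|F\|_{L^2}$ and

$$X^2=\iint\chi^4(\partial_tf)^2\,d\theta\,dt,\qquad Y^2=\iint\chi^2v^2\,dE\,dt,\qquad P^2=\operatorname*{ess\,sup}_t\int\chi^4v^2\,dE.$$

Integration by parts and $d\theta\le dE/c$ give

$$Y^2=-\iint f\,\partial_\theta(\chi^2v)\,d\theta\,dt\le CN(X+\Phi+\delta^{-1}Y).$$

Hence $Y^2\le CN(X+\Phi)+C\delta^{-2}N^2$. Next,

$$\frac12\frac d{dt}\int\chi^4v^2\,dE=2\int\chi^3\partial_t\chi\,v^2\,dE-\int\partial_tf\,\partial_\theta(\chi^4v)\,d\theta.$$

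This identity follows by mollifying the first equation of (14) in time and passing to the limit. Inserting the second equation and integrating gives

$$P^2+X^2\le C(\delta^{-1}Y^2+X\Phi+\delta^{-1}XY).$$

Young's inequality and the bound for $Y$ yield $P+X\le C(\delta^{-2}N+\Phi)$.

On $S_{\rho-\delta}$, the oscillation of $f(\cdot,t)$ is at most $CP$. Its mean over $\theta$ is at most $C(\delta^{-1}N+X)$, by the fundamental theorem of calculus in $t$. This bounds $f$. The bound for $v$ follows from the bound for $P$ and from (14). ∎

*Proof of Lemma 7.* Write $f^\tau=f(\cdot,\cdot+\tau)$ and $D_\tau f=(f^\tau-f)/\tau$. All bounds are local.

*Step 1: one time derivative.* By (13), the pair $(D_\tau\Psi,D_\tau Z)$ solves (14) with $a=pp^\tau$ and $F=0$. The function $D_\tau\Psi$ is bounded uniformly in $\tau$. Lemma 8 therefore gives $\partial_tq\in L^2$ and $\partial_tZ\in L^2H^1$. In the limit, $(q,-\partial_tZ)$ solves (14) with $a=p^2$ and $F=0$.

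*Step 2: two time derivatives.* The difference quotient of this last pair solves (14) with $f=D_\tau q$, $a=(p^\tau)^2$ and $|F|\le C|\partial_tq||f|$. Choose $\rho_1$ so that $\|\partial_tq\|_{L^2(S_{\rho_1})}$ is small. Let $\omega_k$ be the essential supremum of $|f|$ on the square of half-side $(1-2^{-k})\rho_1$. Lemma 8 gives

$$\omega_k\le C4^k+\tfrac18\omega_{k+1},\qquad k\ge1,$$

with $C$ independent of $\tau$. For fixed $\tau$ the sequence is bounded, so iteration bounds $\omega_1$ uniformly in $\tau$. Another application of Lemma 8 gives $\partial_tq\in L^\infty$, $\partial_t^2q\in L^2$ and $\partial_t^2Z\in L^2H^1$.

*Step 3: higher derivatives.* Define

$$X_n(\rho)=\sum_{f\in\{p,q\}}\Big(\|\partial_t^nf\|_{L^\infty(S_\rho)}+\|\partial_t^{n+1}f\|_{L^2(S_\rho)}\Big).$$

Differentiating $pq=1$ gives

$$-\partial_t^{n+1}p=p^2\partial_t^{n+1}q-F_n,\qquad F_n=-p\sum_{j=1}^n\binom{n+1}j\partial_t^jp\;\partial_t^{n+1-j}q.\tag{15}$$

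Thus $(\partial_t^nq,-\partial_t^{n+1}Z)$ solves (14) with $a=p^2$ and $F=F_n$.

These derivatives exist by induction. Step 2 covers $n=1$. If $X_1,\dots,X_{n-1}$ are finite, then $\partial_tF_{n-1}$ and $\partial_t(p^2)\,\partial_t^nq$ lie in $L^2$. Lemma 8 then applies uniformly to the difference quotients of the system of order $n-1$. Together with (15), it shows that $X_n$ is finite and $\partial_t^{n+1}Z\in L^2H^1$.

In each product in $F_n$, estimate the lower derivative in $L^\infty$ and the higher one in $L^2$. Note that $\binom{n+1}j\le2\binom nj$ for $j\le(n+1)/2$. Lemma 8 and (15), at orders $n$ and $n-1$, yield

$$X_n(\rho-\delta)\le C\Big(\delta^{-2}X_{n-1}(\rho)+\sum_{j=1}^{n-1}\binom njX_j(\rho)X_{n-j}(\rho)\Big),\qquad n\ge2.\tag{16}$$

Fix a small $\rho_0$ and put $b=X_1(\rho_0)$. Then, for a suitable $L$,

$$X_n(\rho_0-d)\le b\,(L/d^2)^{n-1}(n-1)!^2,\qquad0<d\le\rho_0/2.\tag{17}$$

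This is clear for $n=1$. For $n\ge2$, apply (16) with $\delta=d/n$ and $\rho=\rho_0-d(1-1/n)$, and use

$$(1-1/n)^{-2(n-2)}\le e^2,\qquad n^2(n-2)!^2\le4(n-1)!^2,$$

$$\sum_{j=1}^{n-1}\binom nj(j-1)!^2(n-j-1)!^2\le n!\,(n-2)!\le2(n-1)!^2.$$

The induction closes if $L\ge Ce^2(4+2b)$.

*Step 4: the isotherms.* Estimate (17) gives the Gevrey bounds for $p$ and $q$. The $\theta$-derivative of $\partial_t^{n+1}Z$ is $\partial_t^{n+1}p$, and its $dE$-integral over an interval is minus the increment of $\partial_t^nq$. This gives the Gevrey bound for $Z$.

Finally, $q+\int_0^\theta\partial_tZ\,dE$ has vanishing $\theta$-derivative. It therefore agrees almost everywhere with a Gevrey function $g(t)$. With the resulting representative of $q$, both identities in (4) hold for all $t$ by continuity. ∎

## Appendix C. Stability analysis

Let $E_n$ be a mollification of $E$ at scale $1/n$. Then $E_n'\ge c$ and $\|\beta_n-\beta\|_\infty\le1/n$. Choose smooth initial temperatures $U_0^n$, bounded by $B+1$ and equal to $U_\infty$ near both ends, such that $E_n(U_0^n)\to h_0$ in $L^2$. The corresponding solutions with constant inputs are smooth [20], satisfy $|U^n|\le B+1$ and $|h^n|\le M$, and converge to the weak solution by (2).

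Sections C.1 and C.2 prove Proposition 3 for these solutions, with constants independent of $n$. The index is omitted there.

### C.1 Convergence of the gradient

Put $V=U-U_\infty$ and

$$G=\int_0^\ell(\partial_zV)^2\,dz,\qquad H=\int_0^\ell\int_{E(U_\infty)}^h(\beta(s)-U_\infty)\,ds\,dz.$$

Then $0\le H\le C$, $\dot H=-G$ and $\dot G=-2\int\partial_tU\,\partial_th\,dz\le0$. Consequently $G(t)\le C/t$, and

$$\|V(t)\|_\infty^2+\int_t^\infty\!\!\int_0^\ell\partial_tU\,\partial_th\,dz\,dt'\le C/t.\tag{18}$$

The next step is to show that, for every $\varepsilon>0$,

$$|\partial_zU-Q|\le\varepsilon\quad\text{for all }t\ge C(\varepsilon).\tag{19}$$

Let $t_2=t_1+1$, and suppose that $|V|\le\omega\le1$ on $[t_1,t_2]$. The function $N(z)=\int_{t_1}^{t_2}V\,dt$ satisfies $|N|\le\omega$ and $|N''|=|h(t_2)-h(t_1)|\le2M$. Interpolation gives $|N'|\le C\sqrt\omega$.

Assume that $\partial_zU(z_2,t_2)<\mu:=Q-\varepsilon$, and set $Y=U-\mu z$. By Sard's theorem, $z_2$ can be moved slightly so that it is an interior point and $b=Y(z_2,t_2)$ is a regular value different from the two constant boundary values of $Y$.

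Follow the level curve $Y=b$ from $(z_2,t_2)$ along the field $(z',t')=(-\partial_tY,\partial_zY)$. Initially $t$ decreases. The curve cannot reach the sides, and it either closes or leaves every compact set. Hence it next meets $t=t_1$ or $t=t_2$. In the second case it would enclose a region with $Y=b$ on the parabolic boundary. The maximum principle for $E'(U)\partial_tY=\partial_z^2Y$ would give $Y\equiv b$ there, which contradicts the regularity of $b$. So the curve reaches a point $(z_1,t_1)$.

By (1), the differential form

$$\big(h-E(b+\mu z)\big)\,dz+(\partial_zU-\mu)\,dt$$

is closed. Along the curve its first term vanishes, and its second term is $(\partial_zY)^2$ times the parameter increment. Its integral from $(z_2,t_2)$ to $(z_1,t_1)$ is therefore nonnegative. Evaluating the same integral along the two segments through $(z_2,t_1)$ gives

$$0\le-\varepsilon-N'(z_2)+2M|z_1-z_2|.$$

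At both end points $V=b-\theta_{\rm s}-\varepsilon z$, so $\varepsilon|z_1-z_2|\le2\omega$. It follows that

$$\varepsilon\le C\sqrt\omega+4M\omega/\varepsilon.$$

By (18), this is impossible for large $t_1$. If instead $\partial_zU(z_2,t_2)>Q+\varepsilon$, take $\mu=Q+\varepsilon$ and the opposite field. The integral is then nonpositive, and the same inequality results. This proves (19).

### C.2 Analyticity in time

By (19), isotherm coordinates exist on $I=[\theta_{\rm s},\theta_{\rm l}]$ for large $t$, with $Q/2\le q\le2Q$. Since $\partial_tZ=0$ at both ends, (4) becomes

$$\partial_tq=q^2Aq,\qquad Af=\partial_\theta(\partial_\theta f/E'),$$

with homogeneous Neumann conditions. The operator $A$ is self-adjoint and nonpositive in $L^2(I)$. Put

$$\mathcal N(f)=\int_I\frac{|\partial_\theta f|^2}{E'}\,d\theta,\qquad\|f\|_{\mathcal V}^2=\|f\|_{L^2}^2+\mathcal N(f).$$

The Cauchy–Schwarz inequality gives $\int_I|\partial_\theta f|\le(2M\mathcal N(f))^{1/2}$. Hence, with no pointwise bound on $E'$,

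$$\|f\|_\infty\le C\|f\|_{\mathcal V}.\tag{20}$$

Moreover,

$$\frac d{dt}\mathcal N(q)=-2\int_Iq^2|Aq|^2\,d\theta,\qquad\int_0^\ell\partial_tU\,\partial_th\,dz=\int_Iq\,(\partial_tZ)^2\,dE\ge\frac Q2\mathcal N(q).$$

Together with (18) and (19), these relations show that $w=q-Q$ satisfies

$$\sup_{t\ge t_0}\|w(t)\|_{\mathcal V}^2+\int_{t_0}^\infty\big(\|Aw\|_{L^2}^2+\|\partial_tw\|_{L^2}^2\big)\,dt\longrightarrow0\tag{21}$$

as $t_0\to\infty$, uniformly in $n$ and $h_0$.

Let $\mathcal X$ be the complex space $H^1(0,1;L^2)\cap L^2(0,1;\operatorname{dom}A)$ with the norm

$$\|y\|_{\mathcal X}=\sup_s\|y(s)\|_{\mathcal V}+\|\partial_sy\|_{L^2L^2}+\|Ay\|_{L^2L^2}.$$

By the spectral theorem, the problem $\partial_sy-Q^2Ay=F$ has a unique solution with $\|y\|_{\mathcal X}\le C(Q)(\|y(0)\|_{\mathcal V}+\|F\|_{L^2L^2})$. For complex $\lambda$, consider

$$\partial_sy-Q^2Ay=\big(\lambda(Q+y)^2-Q^2\big)Ay,\qquad y(0)=w(t_0).\tag{22}$$

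Let $|\lambda-1|<r$. By (20), the right-hand side is a map from the ball $\|y\|_{\mathcal X}\le r$ to $L^2L^2$ with Lipschitz constant $Cr$. Fix $r\le1/2$ so small that the associated iteration contracts by the factor $1/2$.

For large $t_0$, (21) shows that the iteration preserves the ball. Its unique fixed point satisfies $\|y_\lambda\|_{\mathcal X}\le C\|w(t_0)\|_{\mathcal V}$. It is holomorphic in $\lambda$, being a uniform limit of polynomials.

For real $\lambda$, the function $s\mapsto w(t_0+\lambda s)$ solves (22), and it lies in the ball by (21). Hence $w(t_0+\lambda)=y_\lambda(1)$. With $t_*=t_0+1$, this extends $q$ holomorphically to $\Delta$. By (20) and (21), $|q-Q|\le\varepsilon$ there once $t_*$ is large enough.

### C.3 Passage to the limit

On $I\times\Delta$, the approximations satisfy

$$Z^n=\int_{\theta_{\rm s}}^\theta\frac{ds}{q^n},\qquad q^n=\eta^n-\int_{\theta_{\rm s}}^\theta\partial_tZ^n\,dE_n.$$

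The functions $Z^n$ are uniformly bounded, uniformly Lipschitz in $\theta$ and holomorphic in $t$. Along a subsequence, $Z^n$, $\partial_tZ^n$ and $\eta^n$ converge uniformly on compact subsets of $I\times\Delta$ to limits $Z$, $\partial_tZ$ and $\eta$.

The measures $dE_n$ converge weakly to $dE$. A possible atom at $\theta_{\rm s}$ plays no role, because $\partial_tZ(\theta_{\rm s},\cdot)=0$. At every continuity point $\theta$ of $E$, it follows that

$$q^n(\theta,t)\longrightarrow q(\theta,t):=\eta(t)-\int_{[\theta_{\rm s},\theta)}\partial_tZ\,dE.$$

The bound $|q-Q|\le\varepsilon$ holds at $\theta_{\rm s}$ and extends to all other $\theta$ by left-continuity. Dominated convergence gives $Z=\int_{\theta_{\rm s}}^\theta ds/q$, so (4) holds. For real $t$, the inverses $U^n$ converge to the inverse of $Z$, which is therefore the weak solution. Its gradient at $z=0+$ is $q(\theta_{\rm s}+,t)=\eta(t)$. This proves Proposition 3. ∎

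### C.4 Concave initial profiles

Let $U_0$ satisfy condition 1 of Corollary 6. Interpolate it piecewise affinely on a fine grid, lower the two end values to $\theta_{\rm s}$ and $\theta_{\rm l}$, and smooth the corners. The resulting functions $U_0^n$ are concave, affine near the ends, and converge to $U_0$ in $(0,\ell)$. Since $U_0$ is strictly increasing, $E_n(U_0^n)\to h_0$ almost everywhere and boundedly.

The derivative $\partial_tU^n$ is nonpositive initially and vanishes at both ends. It solves a linear parabolic equation, so it remains nonpositive. By (2), the limit $h$, and hence $U$, is nonincreasing in time.
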